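# Sorting Networks: the Limits of the End Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searches for optimal sorting networks restrict the last layers to a set of candidates. This paper determines how small that set can be if it must complete, without changing it, every prefix that can be completed in that many layers. For two layers and $n\ge5$ channels, the minimum is attained by the co-saturated suffixes whose last layer uses channels $3$ and $n-2$. On 17 channels this lowers the best known count from 45,664 to the optimal 34,848. For $t\ge2$ layers and $n\ge7^t$ channels, the binary logarithm of the minimum is $n\big(\frac{t(t-1)}4-\frac t2\log_2e+O(t^{4/5}\log t)\big)$.

## 1 Introduction

Proofs that a sorting network has optimal depth rest on reducing the number of candidates to examine. Parberry [11] and Bundala and Závodný [5] did this for the first layers. Codish, Cruz-Filipe and Schneider-Kamp [8] did it for the last ones, showing that the last two layers may be assumed to be *co-saturated*. Their restriction was later used to settle the optimal depth on 17 channels [7].

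In this work we ask the converse question: how many endings *must* be kept? Co-saturation rewrites the last layers and leaves the others alone, so it can be combined with any choice of prefix. We therefore study the least number $N_t(n)$ of $t$-layer suffixes that complete every $n$-channel prefix that can be completed in $t$ layers. The counts in [7,8] are upper bounds on $N_1(n)$ and $N_2(n)$. Parberry [11] and Marinov and Gregg [10] prune the last layers by bounding the number of outputs that a channel can reach, but their tests need the prefix to be known. We know of no earlier lower bound on $N_t(n)$.

We show that, for $n\ge5$, co-saturation misses one rule at each end of the range of channels, and that adding these rules gives a set of minimum size (Theorem 9). For $t\ge2$ and $n\ge7^t$ we prove
$$\log N_t(n)=n\big(h_t+O(t^{4/5}\log t)\big),\qquad h_t=\frac{t(t-1)}4-\frac t2\log e$$
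(Theorem 17; logarithms are binary). A suffix has room for $nt/2$ comparators, so the error per comparator tends to zero as $t$ grows.

The lower bounds require prefixes with prescribed outputs. The closest earlier construction we know is that of Chung and Ravikumar [6], whose networks sort all binary inputs but one. Our prefixes leave enough disorder to force the comparators that follow. The upper bound for large $t$ rests on the fact that the outputs reachable from a channel form an interval, and that these intervals can seldom overlap much when they are joined.

## 2 Preliminaries on Sorting Networks

Channels are numbered $1,\dots,n$ from top to bottom, and *cut* $r$ lies between channels $r$ and $r+1$. A comparator $(i,j)$, with $i<j$, sends the smaller of its values to $i$. A network is a sequence of possibly empty layers of disjoint comparators, and $P;S$ denotes concatenation. We write $\mathsf{outputs}(P)$ for the image of $\{0,1\}^n$ under $P$. A comparator is *redundant* if it never exchanges its values.

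We use the following standard facts [9]. Networks are monotone and fix sorted inputs. Reversing the order of both channels and values, called *reflection*, preserves sorting. A comparator changes a binary vector only if it lies in the stretch from the first 1 to the last 0.

We also use permutations $\pi$ as inputs, where $\pi(i)$ is the *rank* on channel $i$. For $0\le r\le n$, the $r$-th *slice* of $\pi$ is the binary vector with zeros on the channels of rank at most $r$. Comparators commute with slicing. The *move at cut $r$* exchanges the ranks $r$ and $r+1$, and changes only the $r$-th slice. For $i\le r<j$, let $\sigma_r(i,j)$ be the vector $0^r1^{n-r}$ with entries $i$ and $j$ exchanged.

To *enforce* a set $E$ of comparators is to apply all of them, repeating this $n^2$ times. Every exchange reduces the number of inversions, so the outputs are exactly the vectors with $x_i\le x_j$ for all $(i,j)\in E$.

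**Definition 1.** A suffix $S$ *completes* a prefix $P$ if $P;S$ is a sorting network. A set of $t$-layer suffixes is *complete* if every prefix completed by some $t$-layer suffix is completed by a member of the set. The least size of such a set on $n$ channels is $N_t(n)$.

We number the layers of a suffix backwards, $S=M_{t-1};\dots;M_0$. The *cones* of a channel $u$ are defined by $J_0(u)=\{u\}$ and $J_{k+1}(u)=J_k(u)\cup J_k(v)$, where $v$ is the partner of $u$ in $M_k$, or $v=u$ if there is none. Thus $u\in J_k(u)$ and $|J_k(u)|\le2^k$. A suffix is *convex* if all its cones are intervals. The next lemma extends the adjacency results of [8] by the familiar device of following two consecutive ranks.

**Lemma 2.** *If $S$ completes $P$, then deleting the redundant comparators of $S$ leaves a convex suffix.*

*Proof.* Delete them, and use induction on $k$. A comparator $(u,v)\in M_k$ makes an exchange on some input permutation, but not on the identity. Hence there are two inputs, differing by a move at some cut $r$, on exactly one of which it makes an exchange. The two permutations reaching $M_k$ differ only in slice $r$, so $u$ and $v$ carry the ranks $r$ and $r+1$. These ranks end on channels $r$ and $r+1$, whence $r\in J_k(u)$ and $r+1\in J_k(v)$. The union of these two intervals is therefore an interval. ∎

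## 3 The Last Two Layers

We begin with one layer. The *last layer normal forms* of [8] are the maximal layers made of comparators $(i,i+1)$.

**Proposition 3.** *$N_1(n)$ is the number of last layer normal forms.*

*Proof.* They form a complete set by Lemma 2. Given such a layer $L$, enforce all comparators not in $L$. The unsorted outputs are the vectors $\sigma_r(r,r+1)$ with $(r,r+1)\in L$, so a layer completes this prefix exactly when it contains $L$. By maximality, no layer contains two normal forms. ∎

Now consider a suffix $M;L$ in which $L$ consists of comparators $(i,i+1)$. Its *blocks* are these comparators and the single channels unused in $L$. The suffix is *admissible* if every comparator of $M$, called a *link*, joins two adjacent blocks. By Lemma 2, deleting redundant comparators makes any two-layer completion admissible.

The connected components of an admissible suffix are intervals of channels, which we call *pieces*. There are four kinds:

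- a *dot* is a single channel;
- a *bar* has two channels and one comparator, which may be moved to either layer;
- a *cycle* has two two-channel blocks joined by two links;
- a *path* has at least three channels, and one link between any two consecutive blocks.

The *inner* blocks of a path, those other than its first and last, have two channels.

**Definition 4.** An admissible suffix $M;L$ is *co-saturated* [8] if

1. no two adjacent channels are unused in $L$;
2. no two adjacent blocks both have a channel unused in $M$;
3. every channel next to a bar is used in $L$.

It is *tight* if, in addition, $L$ uses channels $3$ and $n-2$.

The transformation of [8] makes an admissible completion co-saturated as follows. Keep all bars in $L$. If condition 1 fails, join the two channels in $L$. If condition 2 fails, join the two channels in $M$; the new link is redundant, since every block holds its own ranks after $M$. If condition 3 fails, move the bar to $M$ and join it in $L$ to its unused neighbour. Each step adds a comparator and preserves admissibility and completion. Only bars are ever moved.

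**Lemma 5.** *For $n\ge5$, the tight suffixes form a complete set.*

*Proof.* Let $S=M;L$ be a co-saturated completion of $P$ in which $L$ does not use channel 3. By conditions 1 and 3, its first piece is $(i,3);(1,2)$ with $i\in\{1,2\}$. So $P$ always puts the ranks $1,2,3$ on the first three channels.

Suppose that $P$ can put rank 1 on channel $i$, and also on channel 3. Then two inputs with a single zero send it to $i$ and to $3$, respectively. By monotonicity, the input with both zeros sends them to $i$ and $3$. But then $S$ leaves one of these two zeros on channel 3, a contradiction.

Hence there is $j\in\{2,3\}$ such that rank 1 is always on channel $1$ or $j$. Replace the piece by $(1,j);(2,3)$, and co-saturate again. The comparator $(2,3)$ is not a bar, so it stays in $L$. Treat channel $n-2$ by reflection whenever needed; this does not affect $(2,3)$. After at most one replacement at each end, the suffix is tight. ∎

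For the lower bound, say that $P$ *exposes* the pair $\{i,j\}$ *at* $r$ if two of its outputs have $r$ zeros and differ exactly on channels $i$ and $j$. The cut of a comparator $(r,r+1)\in L$ is $r$, and the cut of a link is the one between its blocks.

**Lemma 6.** *For $n\ge5$, every tight suffix $S=M;L$ completes a prefix $P_S$ such that:*

*(a) every comparator of $S$ is exposed at its cut;*

*(b) every path and every cycle has a block $\{r,r+1\}$ such that two distinct intersecting pairs are exposed at $r$.*

*Proof.* Exchange the names of the two channels in some blocks, so that the links of every path join adjacent channels, and the links of every cycle join its two middle and its two outer channels. We build a prefix for this normalized suffix that has no comparator inside a block. Undoing the renaming in that prefix and in $M$ keeps all comparators correctly oriented. It also preserves (a), (b), and the fact that every block holds its own ranks after $M$. So we may assume that $S$ is normalized.

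Every path or cycle falls under one of the following cases or its reflection. We fix one choice for each.

- **Case A.** The piece is a three-channel path or a cycle, its last block is $\{r,r+1\}$, and $r+2\le n$. We *omit* the pair $(r-1,r+2)$, and for a cycle also $(r-2,r+1)$.
- **Case B.** The piece is a path with an inner block $\{r,r+1\}$, and $r+3\le n$. We omit $(r-1,r+3)$ and $(r+1,r+3)$.

Indeed, tightness provides the required neighbour for a three-channel path, every longer path has an inner block by condition 2, and $n\ge5$ provides the extra channel in the remaining cases.

The prefix $P_S$ has three stages.

1. Enforce the set $E$ of all pairs $(i,j)$ with $j\ge i+2$ that were not omitted.
2. Apply $(r+1,r+3)$ for every piece in case B.
3. Apply $(c,c+1)$ for every cut $c$ between pieces.

The pairs omitted for a piece lie in its *window*, the piece extended by one channel on each side. Two windows share at most two adjacent channels, so a pair with $j\ge i+2$ lies in at most one window.

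Consider an unsorted output of stage 1, with first 1 on channel $i$ and last 0 on channel $j$. Then $(i,j)\notin E$. The pairs of $E$ between $i$ and $j$ leave exactly the following possibilities.

| $(i,j)$ | entries from $i$ to $j$ | after stages 2 and 3 |
|---|---|---|
| $(c,c+1)$, inside a piece | 10 | unchanged |
| $(c,c+1)$, between pieces | 10 | sorted |
| A: $(r-1,r+2)$ | 1010 | 1001 |
| A, cycle: $(r-2,r+1)$ | 1010 | unchanged |
| B: $(r-1,r+3)$ | 10110 | 10011 |
| B: $(r+1,r+3)$ | 100 or 110 | sorted |

The unsorted outputs of $P_S$ are thus $\sigma_c(c,c+1)$ for every cut $c$ inside a piece, $\sigma_r(r-1,r+1)$ for every path or cycle, and $\sigma_{r-1}(r-2,r+1)$ for every cycle. The suffix $S$ sorts the first kind by its comparator $(c,c+1)$, the second by $(r-1,r)\in M$ followed by $(r,r+1)\in L$, and the third by the outer link. Comparing these outputs with the sorted vectors gives (a) and (b). ∎

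**Example 7.** For $S=\{(1,2),(3,4)\};\{(2,3),(4,5)\}$ we may take $P_S=(1,3);(1,4);(2,4);(2,5);(3,5)$. Its unsorted outputs are 10111, 01011, 00101, 00010 and 10011. The first four force the comparators of $S$, and the last forces the order of its layers.

Say that $S'$ *contains* $S$ if every comparator of $S$ occurs in the same layer of $S'$, except that a bar may occur in either layer.

**Lemma 8.** *Every two-layer completion $M';L'$ of $P_S$ contains $S$.*

*Proof.* After deleting redundant comparators, we may assume that $M';L'$ is admissible. We claim:

$(*)$ If $(r,r+1)\notin L'$, then every pair exposed at $r$ belongs to $M'$.

Indeed, $L'$ does not cross cut $r$, so $M'$ maps all outputs with $r$ zeros to $0^r1^{n-r}$. Two vectors with the same image under a layer differ on a union of its comparators, which proves $(*)$.

Comparators of $M'$ are disjoint, so by (b) and $(*)$ every path or cycle has a block in $L'$. Suppose that a block $B$ is in $L'$. Then $L'$ does not cross the cuts on either side of $B$, so the links of $S$ at these cuts are in $M'$. A two-channel block linked to $B$ shares a channel with such a link. It is therefore not in $M'$, and by (a) and $(*)$ it is in $L'$. Repeating this argument covers the whole piece. Finally, each bar is in $L'$ or $M'$, again by (a) and $(*)$. ∎

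**Theorem 9.** *For $n\ge5$, the tight suffixes form a complete set of minimum size.*

*Proof.* By Lemmas 5, 6 and 8, it suffices to show that a suffix $M';L'$ contains at most one tight suffix $M;L$.

By conditions 1–3, a channel next to a bar, or next to a channel unused in $L$, belongs to a comparator of $L$ that is not a bar. All such comparators are in $L'$. Hence $L$ consists of the comparators $(i,i+1)$ of $L'$, together with all pairs $(i,i+1)$ disjoint from them. This determines $L$. By condition 2, $M$ is then the set of comparators of $M'$ that join adjacent blocks of $L$. ∎

To count these suffixes, give an end of a path type 1 or 2 according to the size of its end block. Co-saturation says that no path consists of just two two-channel blocks, that facing ends of adjacent paths have different types, and that dots and bars are adjacent only to cycles. Each cycle, and each two-channel block of a path, can be linked in two ways. With $x$ marking channels, paths and nonempty runs of paths are therefore counted, by end types, by
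$$Q=\frac{2x^2}{1-2x^2}\begin{pmatrix}x^2&x\\x&4x^4\end{pmatrix},\qquad R=Q\left(I-\begin{pmatrix}0&1\\1&0\end{pmatrix}Q\right)^{-1}.$$
The gaps around cycles are counted by $G=1+x+x^2+\sum_{i,j}R_{ij}$, and co-saturated suffixes by $C=G/(1-2x^4G)$.

Tightness excludes two three-channel paths at each end. Let $V=1+R_{21}+R_{22}$. What may follow an excluded first piece is counted by $A=V/(1-2x^4G)$, and what may lie between excluded first and last pieces by $B=R_{22}+2x^4VA$. So for $n\ge5$,
$$N_2(n)=[x^n]\,(C-4x^3A+4x^6B).$$

**Table 1.** Two-layer suffixes. The coefficients of $C$ agree with the counts in [8].

| $n$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| co-saturated | 12 | 26 | 44 | 86 | 180 | 376 | 700 | 1440 | 2892 | 5676 | 11488 | 22848 | 45664 |
| $N_2(n)$ | 12 | 18 | 36 | 62 | 124 | 304 | 524 | 1104 | 2140 | 4316 | 8800 | 17136 | 34848 |

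## 4 Prefixes that Force Many Layers

Longer suffixes need a more flexible supply of prefixes. A *walk* is a sequence of moves starting from the identity, and its *trace* is the set of all slices of the permutations it visits. A *round* is a set of moves at pairwise non-adjacent cuts. These moves commute and change different slices, so their order does not affect the trace.

The next proof uses the grid of crossing and turning routes known as a pipe dream [3].

**Lemma 10.** *If a walk consists of $T$ rounds and uses only cuts $r$ with $T<r<n-T$, then its trace is $\mathsf{outputs}(P)$ for some network $P$.*

*Proof.* Let $p=\lfloor n/2\rfloor$ and $q=n-p$. Give the *cell* $(a,b)$, for $1\le a\le p$ and $1\le b\le q$, the cut $a+b-1$ and the time $b-a$. A set $H$ of cells defines a walk, which makes the moves at their cuts in order of time. Cells of equal time form a round.

If $T<r<n-T$, $-T<\tau\le T$ and $r+\tau$ is odd, there is a cell with cut $r$ and time $\tau$. Placing round $s$ at the times $2s-T-1$ and $2s-T$ thus represents the given walk by a set of cells. We show that the trace of every set $H$ is an output set.

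Each channel follows a *route* through the grid. Channel $a\le p$ enters row $a$ at $(a,1)$, and channel $p+b$ enters column $b$ at $(p,b)$. Rows are travelled towards larger $b$, and columns towards smaller $a$. The two routes meeting at a cell go straight if it is in $H$, and turn otherwise. By induction on time, the routes arriving at $(a,b)$ along the row and the column carry the ranks $a+b-1$ and $a+b$, and those leaving along the row and the column carry $a+b$ and $a+b-1$. So two channels exchange ranks exactly where their routes cross.

If $H$ is the full grid, then the first $p$ channels stay in order, as do the last $q$. The move at $(a,b)$ changes the numbers of zeros in these two parts of its slice from $(a,b-1)$ to $(a-1,b)$. The trace therefore consists of all vectors whose two parts are sorted, and it is the output set of two separate sorting networks.

Now delete the unwanted cells in order of increasing cut. When $z=(a,b)$ is deleted, all cells of larger cut are still present. We claim that the two routes crossing at $z$ meet nowhere else. After $z$, one of them runs straight through the cells $(a,b')$ with $b'>b$. The route it meets at $(a,b')$ has come straight along column $b'$ from its start, so it has not visited $z$. Before $z$, the other ran straight through the cells $(a',b)$ with $a'>a$. The route it met at $(a',b)$ continues straight along row $a'$ to the end, so it never reaches $z$.

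Let $i<j$ be the channels of these two routes. By the claim, they are in order before the move $z$ and out of order ever after. The comparator $(i,j)$ thus fixes the earlier permutations and exchanges entries $i$ and $j$ in the later ones. The result is the walk without $z$. Since comparators commute with slicing, appending $(i,j)$ to the network realizes the new trace. ∎

A $t$-layer suffix on $w=2^t$ channels is *dyadic* if $t=0$, or if its first layer is a perfect matching between the upper and lower halves and the remaining layers form a dyadic suffix on each half. Batcher's bitonic merger [2] is one example. Since $m!\ge(m/e)^m$, the number of dyadic suffixes is
$$\prod_{k=0}^{t-1}\big((2^k)!\big)^{w/2^{k+1}}\ \ge\ 2^{wh_t}.\tag{1}$$
A comparator of $M_k$ joins the two halves of an interval of length $2^{k+1}$. Its *cut* is the one between these halves.

**Lemma 11.** *For every dyadic suffix $S$ on $w=2^t$ channels, there is a walk of at most $2\cdot6^t$ moves, through permutations sorted by $S$, such that:*

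*(a) the trace contains $\sigma_r(i,j)$ for every comparator $(i,j)$ of $S$, where $r$ is its cut;*

*(b) each of the ranks $1$ and $w$ visits every channel.*

*Proof.* Regard the comparators as switches. Each setting of the switches carries one input permutation to the identity. This permutation arises from such permutations of the two halves by exchanges at some first-layer comparators, so $S$ sorts it, by induction. Toggling a switch that holds consecutive ranks is a move.

From any setting, rank $1$ or rank $w$ can be brought to any channel $i$ in at most $(3^t-1)/2$ such moves. We show this by induction on $t$ for rank 1, the other case being symmetric. Let $(i_1,i_2)$ be the first-layer comparator on $i$.

1. Within the upper half, bring its largest rank to $i_1$.
2. Within the lower half, bring its smallest rank to $i_2$.
3. The switch now holds $w/2$ and $w/2+1$. Toggle it if necessary, so that it connects input $i$ to $i_1$.
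4. Within the upper half, bring rank 1 to $i_1$.

This takes at most $3(3^{t-1}-1)/2+1=(3^t-1)/2$ moves.

For a comparator $(i,j)\in M_k$, start from the identity, perform steps 1 and 2 inside its interval, and toggle it. After at most $3^k$ moves, the slice at its cut $r$ is $\sigma_r(i,j)$. Then retrace these moves. Doing this for all comparators takes fewer than $w3^t/2$ moves and gives (a). At most $w3^t$ further moves give (b). ∎

**Theorem 12.** *Consider disjoint segments of $2^t$ consecutive channels, all avoiding the first and the last $2\cdot6^t$ channels. Let $S$ consist of a dyadic suffix on each segment. Then $S$ completes a prefix all of whose $t$-layer completions agree with $S$ on every segment. In particular, for $n\ge5\cdot6^t$,*
$$\log N_t(n)\ge(n-5\cdot6^t)\,h_t .$$

*Proof.* Run the walks of Lemma 11 in parallel, with at most one move per segment in each round. By Lemma 10, the trace is the output set of a prefix $P$, which $S$ completes.

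Let $S'=M'_{t-1};\dots;M'_0$ complete $P$. Every permutation on the walk preserves each segment and fixes the other channels, so all comparators of $S'$ that are not inside a segment are redundant. Delete all redundant comparators, making $S'$ convex.

Since $S'$ sorts the trace, it sorts every permutation on the walk. By (b), the cone $J_t(u)$ of a channel $u$ in a segment contains both ends of that segment, so it is the whole segment. Whenever $|J_{k+1}(u)|=2^{k+1}$, channel $u$ has a partner $v$ in $M'_k$, and $J_k(u)$ and $J_k(v)$ are the two halves of $J_{k+1}(u)$. Every cone contains its own channel, so downward induction on $k$ shows that $S'$ is dyadic on each segment. It uses every channel of the segment in every layer, so nothing was deleted there.

Let $(i,j)\in M_k$ have cut $r$. The layers before $M'_k$ have no comparator inside the interval of $(i,j)$, so they fix $\sigma_r(i,j)$. The layers after $M'_k$ do not cross cut $r$. Hence $M'_k$ sorts $\sigma_r(i,j)$, which forces $(i,j)\in M'_k$.

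Finally, the segments can cover at least $n-5\cdot6^t$ channels, and different choices of $S$ need different completions. The bound follows from (1), and is trivial if $h_t<0$. ∎

For fixed $t$, the lower bound does not depend on deep prefixes.

**Corollary 13.** *For every $t$ there is $c_t$ such that, for large $n$, at least $2^{n(h_t-O(1))}$ suffixes of $t$ layers are needed even if only prefixes of depth at most $c_t\log n$ are considered.*

*Proof.* Divide the channels into consecutive groups of $5\cdot7^t$, padding the last with imaginary channels that hold $+\infty$. Take a sorting network of depth $O(\log n)$ [1] with one channel per group. Replace each comparator by all comparators between the two groups, which moves the smaller half of their values to the upper group. The resulting network gives every group its own ranks [9, Exercise 5.3.4.38], and it fixes every input that already has this property.

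Append a prefix from Theorem 12 on each full group, and a sorting network on the remaining channels. In any completion, comparators between groups are redundant, so Theorem 12 applies to each group separately. The bound follows since $6^th_t=O(7^t)$. ∎

## 5 Counting Convex Suffixes

By Lemma 2, the convex suffixes form a complete set. We now show that there are not many more of them than Theorem 12 requires.

A comparator $(i,j)$ in layer $M_k$ of a convex suffix satisfies $j-i<2^{k+1}$. For bounded $t$ this leaves $2^{O(n)}$ suffixes, so we assume that $t$ is large and $n\ge2^t$. Let $\eta$ be the power of two with $t^{-1/5}/2<\eta\le t^{-1/5}$, and put
$$k_0=\lceil\log t\rceil,\qquad g_k=\eta2^k,\qquad\theta_k=\sqrt{2^k/e}.$$
Then $\sum_{k<t}\log\theta_k=h_t$. For $k\ge k_0$, the number $g_k$ is an integer, $g_k\ge\eta^{-2}$, and $1/\theta_k=O(\eta)$.

Write $J_k(u)=(a_k(u),b_k(u)]$. For each $k\ge k_0$, divide the integers into *zones* of $g_k$ consecutive numbers, with an offset to be chosen. A comparator of $M_k$, for $k\ge k_0$, is:

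- *short* if the cones $J_k$ of both its channels have size at most $4g_k$;
- *regular* if it is not short, both cones have size at least $3g_k$, and its channels can be named $u$ (*upper*) and $v$ (*lower*) so that $b_k(u)$ and $a_k(v)$ lie in one zone, called its zone;
- *irregular* otherwise.

For a regular comparator the naming is unique, and
$$a_k(u)<a_k(v)-g_{k+1},\qquad b_k(u)<b_k(v)-g_{k+1}.\tag{2}$$
Both its channels then have the cone $J_{k+1}=(a_k(u),b_k(v)]$.

**Lemma 14.** *For every convex suffix, the offsets can be chosen so that there are $O(\eta nt)$ irregular comparators.*

*Proof.* Let $\Phi_k=\sum_u(|J_k(u)|/2^k)^2$, so that $\Phi_0=n$. Consider a comparator of $M_k$ whose cones have sizes $\alpha2^k$ and $\beta2^k$ and share $\omega2^k$ channels. It contributes
$$\alpha^2+\beta^2-\tfrac12(\alpha+\beta-\omega)^2\ \ge\ \tfrac12(\alpha-\beta)^2+\omega^2$$
to $\Phi_k-\Phi_{k+1}$, since $\alpha+\beta\ge2\omega$. Unused channels contribute nonnegative amounts. So at most $n/\eta^4=O(\eta nt)$ comparators in the whole suffix have $|\alpha-\beta|>\eta$ or $\omega>\eta^2$.

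Any other comparator that is not short has two cones of size above $3g_k$, neither containing the other. By convexity, its channels can be named so that $0\le b_k(u)-a_k(v)\le\eta g_k$. A uniformly random offset separates these two numbers with probability at most $\eta$. ∎

Fix such offsets for each convex suffix. Its *skeleton* records:

- the offsets;
- the unused channels of every layer;
- all comparators that are not regular, including all those with $k<k_0$;
- the number $f_k(Z)$ of regular comparators of $M_k$ in each zone $Z$.

The skeleton determines which channels belong to regular comparators of $M_k$. Let $\rho_k$ be their number.

We use Brègman's theorem [4]: a square 0–1 matrix with positive row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$.

**Lemma 15.** *A skeleton belongs to at most $2^{O(\eta nt)}\prod_{k<t}2^{n-\rho_k}\theta_k^{\rho_k}$ convex suffixes.*

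*Proof.* Label each regular channel of $M_k$ by $(Z,\text{upper})$ or $(Z,\text{lower})$, where $Z$ is the zone of its comparator. Given the labels, there are at most $F_k=\prod_Zf_k(Z)!$ choices for $M_k$.

A channel labelled $(Z,\text{upper})$ lies in $(z-2^k,z]$ for some $z\in Z$, and one labelled $(Z,\text{lower})$ lies in some $(z,z+2^k]$. So each label is confined to at most $D=(1+\eta)2^k$ channels. Let $\Lambda_k$ count the labellings that respect these ranges and use each of the two labels of $Z$ exactly $f_k(Z)$ times. We may assume $\Lambda_k\ge1$.

Form the incidence matrix with $f_k(Z)$ rows for each label of $Z$ and a column for each regular channel. Its permanent is $\Lambda_kF_k^2$, so Brègman's theorem and Stirling's formula give
$$\Lambda_kF_k^2\le(D!)^{\rho_k/D}\le2^{O(\eta n)}\theta_k^{2\rho_k}.\tag{3}$$

Choose the layers in order of increasing $k$. When the cones $J_k$ are known, the label of a channel in $M_k$ is determined by whether it is upper or lower. So one layer has at most $2^nF_k$ choices.

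For two layers we can do better, because the label of a channel $u$ in $M_{k+1}$ reveals its label in $M_k$, if it is regular in both. Suppose that the former label is $(Z,\text{upper})$, so that $b_{k+1}(u)\in Z$. By (2), $u$ is lower in $M_k$ exactly when $b_k(u)\in Z$. Likewise, for the label $(Z,\text{lower})$, it is upper in $M_k$ exactly when $a_k(u)\in Z$. Spending one bit on each channel that is not regular in $M_{k+1}$, we find that the pair $M_k,M_{k+1}$ has at most
$$2^{n-\rho_{k+1}}\Lambda_{k+1}F_kF_{k+1}$$
choices.

Group the layers $k_0,\dots,t-1$ into pairs $(k,k+1)$ in two ways, once with $k$ even and once with $k$ odd. Each grouping leaves at most two single layers, and each $\Lambda_k$ occurs in at most one of the two resulting bounds. Multiplying these bounds, the square of the number of suffixes is at most
$$2^{4n}\prod_{k\ge k_0}2^{n-\rho_k}\Lambda_kF_k^2 .$$
Now apply (3). ∎

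**Lemma 16.** *The sum of $\prod_{k<t}(2/\theta_k)^{n-\rho_k}$ over all skeletons is at most $2^{O(nt\eta\log(1/\eta))}$.*

*Proof.* In layer $M_k$, an unused channel has weight $2/\theta_k$, and a comparator that is not regular has weight $4e/2^k$. Record each comparator at its smaller channel. Summing over the possible partners gives weight at most $8e$. For short comparators, which have $j-i<8g_k$, it gives at most $32e\eta$. The parts of a skeleton thus contribute the following factors.

- Each of the $k_0$ layers with $k<k_0$ contributes $2^{O(n)}$.
- In each other layer, the unused channels and short comparators contribute at most $(1+2/\theta_k+32e\eta)^n=2^{O(\eta n)}$.
- By Lemma 14, the irregular comparators are recorded at $O(\eta nt)$ of the $nt$ positions. With weight at most $8e$ each, they contribute $2^{O(nt\eta\log(1/\eta))}$.
- The offsets contribute at most $2^{t^2}$.
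- In each layer with $k\ge k_0$, there are $O(n/g_k)$ numbers $f_k(Z)$, with sum at most $n$. They contribute $2^{O(n\log g_k/g_k)}=2^{O(\eta n)}$.

The product of these factors is within the stated bound. ∎

**Theorem 17.** *For $t\ge2$ and $n\ge7^t$, with an absolute implied constant,*
$$\log N_t(n)=n\left(\frac{t(t-1)}4-\frac t2\log e+O(t^{4/5}\log t)\right).$$

*Proof.* For bounded $t$ this says $\log N_t(n)=O(n)$, which we observed above. For large $t$, the lower bound follows from Theorem 12, since $6^th_t=O(n)$. For the upper bound, sum Lemma 15 over all skeletons, extract the factor $\prod_k\theta_k^n=2^{nh_t}$, and apply Lemma 16. ∎

## 6 Implications for SAT Encodings

The encoding in [8] of a depth $d$ network has a variable $u^d_i$ stating that the last layer uses channel $i$. For $n\ge5$, Lemma 5 shows that the two unit clauses
$$u^d_3\qquad\text{and}\qquad u^d_{n-2}$$
may be added to the co-saturation constraints, whichever of the first $d-2$ layers have been fixed. We have not measured their effect on solving times.

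By Theorem 9, any constraint on the last two layers that keeps every completable prefix completable admits at least as many suffixes as there are tight ones. A further reduction must therefore use information about the prefix, or change it.

## 7 Conclusion

This paper determines how far the endings of sorting networks can be restricted when the prefix is arbitrary and kept fixed. The last layer normal form is optimal, and for $n\ge5$ co-saturation becomes optimal after adding two conditions. For $t$ layers and $n\ge7^t$, no complete set improves on convexity by more than $O(t^{4/5}\log t)$ bits per channel.

Two questions remain open. Theorem 17 does not cover $n<7^t$, a range in which $N_t(n)$ eventually falls to 1, when $t$ reaches the optimal sorting depth. Also, although the prefixes of Corollary 13 have logarithmic depth for fixed $t$, they need not extend to networks of optimal depth. Arguments that exploit optimality might still allow fewer endings.
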